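# In the query model, perfect diffusion is one forward pass deep – Merely good diffusion can be deeper

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu showed that, in fixed dimension, a diffusion model with an exact $\mathsf{TC}^0$ score network stays in $\mathsf{TC}^0$, and asked how accurate a network must be for such a limit to hold. We study this question for query depth, in every dimension. The prompt is a black box, a forward pass reads it in $r$ adaptive rounds, and all other computation is free. If the score is exact for every prompt, the bits read in one generic forward pass determine the entire output distribution. Our main theorem is a quantitative version. Suppose the data lie in the unit ball, sampling stops at signal-to-noise ratio $S$, and the score-matching loss on a uniformly random prompt is at most $\Delta^{-C\Delta}$, where $\Delta$ is at least logarithmic in the other parameters. Then the output can be approximately sampled in $r\lceil S/\Delta\rceil$ rounds, with polynomial overhead in queries. For $\Delta\ge S$, denoising adds no rounds at all, however the answer is encoded in the sample. Conversely, there are one-round networks with loss $e^{-\Omega(S/T^3)}$ whose samples solve $T$-step pointer chasing. This locates the accuracy at which serial computation disappears, up to a logarithmic factor in the exponent. A variant covers networks that read the whole prompt, provided the number of target distributions is bounded.

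## 1. Introduction

A diffusion model generates a sample by calling one network many times in a row. An autoregressive model does the same, and there the repetition is known to supply serial computation, through chain of thought [4]. It is natural to ask whether denoising supplies it too.

Liu [1] proposed that the answer depends on the quality of the network. An unconstrained network can simulate a Turing machine. A "perfect" one, which computes the exact score of some distribution in $\mathsf{TC}^0$, solves only problems in $\mathsf{TC}^0$. Liu conjectured that sufficiently good networks are limited in the same way, and left open how goodness should be measured. This limitation became part of the serial scaling hypothesis [2].

The argument of [1] is that sampling converges in a constant number of steps. That constant grows with the dimension $d$, so the argument does not cover a model whose scratch space grows with the problem. Diaz Chao et al. [3] treat any dimension when the target is a single point, which can be read off one score evaluation. But a model could write its reasoning in a randomized code, for instance by storing each bit as the parity of many random signs. Then the mean of the sample reveals nothing.

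Rapid convergence cannot close this gap. Given only scores with inverse-polynomial error, sampling can require $\tilde\Omega(\sqrt d)$ evaluations, as Xun and Price showed [6], and $\tilde\Omega(d^{1/3})$ parallel rounds, as Kou and Wang showed [7]. The parallel sampler of Anari et al. [5] uses $\tilde O(\sqrt d)$ rounds even with exact scores.

This paper gives a different reason why perfect diffusion is not serial: exact scores are rigid. Picture a treasure hunt in which each clue gives the location of the next. A model would like to look up the tenth clue only after its noisy sample contains the ninth. But the score is an analytic function of the noisy sample. If the tenth clue affects the score anywhere, it affects it almost everywhere, including at the pure noise where sampling begins. A perfect network must therefore have found that clue during its first forward pass.

We make this precise in the query model, where serial hardness can be proved without assumptions.

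- **Perfect networks** add no query rounds, for any data distributions in any dimension (Theorem 1).
- **Good networks**, with bounded data, a uniformly random prompt and loss $e^{-p}$, multiply the number of rounds by at most $O(1+S\log p/p)$ (Theorem 2). Here $S$ is the final signal-to-noise ratio, and $p/\log p$ must be at least logarithmic in the other parameters.
- **Somewhat worse networks** can multiply it by $\Omega((S/p)^{1/3})$, once $p$ exceeds the length of a pointer and $\log S$ (Theorem 3).

Computation between queries is free throughout. So these results neither imply nor follow from the circuit bound of [1], and they do not give fast samplers.

Several ingredients are borrowed. That generic measurements identify a member of an analytic family is classical; see Sontag [8]. The quantitative argument uses the Carbery–Wright inequality [9] and the comparison of Gaussian mixtures through their moments, as in [10]. The covering argument uses a case of the Blakley–Roy inequality [11], and is related to Simon's lemma on functions of low sensitivity [12]. Theorem 3 adapts the random codebooks of [6], with the staggered rates of [7].

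## 2. Setup

Logarithms are natural, and $|\cdot|$ is the Euclidean norm.

### 2.1 Diffusion modeling

We index noise levels by signal-to-noise ratio. For a distribution $\mu$ on $\mathbb R^d$, let
$$Y_t=tX+B_t,\qquad X\sim\mu,$$
where $B$ is an independent Brownian motion. Thus $Y_t/t$ is a data point plus Gaussian noise of variance $1/t$. Define
$$Z_\mu(y,t)=\int e^{\langle a,y\rangle-t|a|^2/2}\,\mu(da),\qquad m_\mu(y,t)=\nabla_y\log Z_\mu(y,t).$$
Then $Z_\mu(\cdot,t)$ is the density of $Y_t$ relative to $\mathcal N(0,tI)$, and $m_\mu(y,t)=\mathbb E[X\mid Y_t=y]$ is the **denoiser**. The process satisfies
$$dY_t=m_\mu(Y_t,t)\,dt+dW_t,\qquad Y_0=0, \tag{1}$$
for a Brownian motion $W$.

This is the usual reverse diffusion in other coordinates [13]. If the usual noisy sample is $z=\alpha X+\sqrt{1-\alpha^2}\,g$, put $t=\alpha^2/(1-\alpha^2)$ and $y=\alpha z/(1-\alpha^2)$. The score at $z$ is $(\alpha m_\mu(y,t)-z)/(1-\alpha^2)$, so computing the score and computing the denoiser are the same task.

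The process can be **restarted**. Given its history up to $Y_t=y$, the law of $X$ is the posterior
$$\nu(da)\propto e^{\langle a,y\rangle-t|a|^2/2}\mu(da).$$
The increments $Y_{t+s}-y$ form the process associated with $\nu$, and $m_\nu(h,s)=m_\mu(y+h,t+s)$.

Each **prompt** $x\in\{0,1\}^N$, with $N\ge2$, has a **target** distribution $\mu_x$. A **network** is a measurable function $\hat m(y,t\mid x)$, and one evaluation of it is a **forward pass**. If sampling stops at time $S$, the **loss** on prompt $x$ is
$$\mathcal L(x)=\int_0^S\mathbb E\,\big|\hat m(Y_t,t\mid x)-m_{\mu_x}(Y_t,t)\big|^2\,dt ,$$
where $Y$ is the process for $\mu_x$. This is the standard score-matching loss with likelihood weighting. It is unchanged if the data are multiplied by $R$ and time is divided by $R^2$.

For targets in the unit ball we may take $|\hat m|\le1$. By Girsanov's theorem and Pinsker's inequality, running (1) with $\hat m$ then gives an output within total variation distance $\sqrt{\mathcal L(x)}/2$ of $Y_S$. It therefore suffices to study $Y_S$.

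Polynomial $S$ is the relevant range for language. If $k$ tokens from a vocabulary of size $V$ are one-hot encoded and scaled to the unit sphere, they can be recovered with high probability at $S=O(k\log(kV))$.

### 2.2 Query complexity

An algorithm **reads $Q$ bits in $r$ rounds** if it inspects at most $Q$ positions of $x$ in $r$ batches, choosing each batch from the answers to earlier ones. A network does so if this holds for every fixed $(y,t)$. The positions may depend on $(y,t)$ in any way.

The prompt may be exponentially long, such as the table of a subroutine. A polynomial-size circuit of depth $r$ with gates for that subroutine reads polynomially many bits in $r$ rounds. For a random table, counting rounds is the random-oracle measure of sequential time used in cryptography [14].

The samplers we construct know the network and the family $(\mu_x)$, but not $x$.

### 2.3 Pointer chasing

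Let the prompt list $T$ functions $f_1,\dots,f_T:\{0,1\}^n\to\{0,1\}^n$. Put $v_0=0^n$ and $v_j=f_j(v_{j-1})$. The **$T$-step pointer chasing problem** is to output $v_T$. An autoregressive model solves it by writing $v_1,\dots,v_T$ in order, and its exact next-token distribution needs only one lookup. The following lower bound is standard.

**Lemma 1.** On a uniformly random prompt, an algorithm that reads $Q$ bits in fewer than $T$ rounds outputs $v_T$ with probability at most $(Q+1)2^{-n}$.

**Proof.** Generate the prompt by drawing random background tables and independent uniform $v_1,\dots,v_T$, and overwriting each $f_j(v_{j-1})$ with $v_j$. Consider a modified run in which round $i$ sees only the first $i$ overwrites. Its queries in round $i$ are independent of $v_i,\dots,v_T$, so each touches a later overwrite with probability at most $2^{-n}$. The two runs thus differ with probability at most $Q2^{-n}$. The output of the modified run is independent of $v_T$. ∎

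## 3. Main theorem

We begin with the exact case, which shows the mechanism.

**Theorem 1.** Let the $\mu_x$ be arbitrary distributions on $\mathbb R^d$. Suppose that for some $t>0$ we have $\hat m(y,t\mid x)=m_{\mu_x}(y,t)$ for all $x$ and $y$. Then for almost every $y$, the bits read by the forward pass at $(y,t)$ determine $\mu_x$, simultaneously for all $x$. In particular, if the network reads $Q$ bits in $r$ rounds, then $\mu_x$ can be sampled exactly by reading $Q$ bits in $r$ rounds.

**Proof.** The function $m_\mu(\cdot,t)-m_\nu(\cdot,t)$ is real analytic. If it vanishes identically, then $Z_\mu/Z_\nu$ is constant, and the constant is $1$ because both are probability densities. Gaussian convolution is injective, so $\mu=\nu$.

Hence, whenever $\mu_x\ne\mu_{x'}$, their denoisers agree only on a null set. Take $y$ outside the finitely many such sets. If $x'$ agrees with $x$ on the bits read at $(y,t)$, the network gives the same output on both, so $\mu_{x'}=\mu_x$. ∎

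**Comment.** This proof needs infinite precision. The issue is how much precision suffices, and whether the amount depends on the dimension or on the $2^N$ prompts that must be told apart.

**Theorem 2.** There is a universal constant $C$ with the following property. Let every $\mu_x$ be supported in the unit ball of $\mathbb R^d$. Let $S\ge1$ and $0<\delta<1$, let $\Delta\ge C\log(2S/\delta)$ be an integer, and put $M=\lceil S/\Delta\rceil$.

**(a) Arbitrary targets.** Suppose that the network reads $Q\ge1$ bits in $r$ rounds, that $\Delta\ge C\log(2SQ\log(2N)/\delta)$, and that
$$\mathbb E_x\,\mathcal L(x)\le\Delta^{-C\Delta}$$
for uniformly random $x$. Then some sampler reads
$$O\big(Q^2M^3\delta^{-2}\log(2N)\log(2M/\delta)\big)\ \text{ bits in }\ rM\ \text{ rounds},$$
and its output is within total variation distance $\delta$ of $Y_S$, on average over $x$.

**(b) Arbitrary networks.** Suppose instead that there are at most $e^H$ distinct targets. Then some sampler accesses $x$ only through $M$ rounds of $O(H+\log(2M/\delta))$ parallel forward passes. For every $x$ with $\mathcal L(x)\le\Delta^{-C\Delta}$, its output is within total variation distance $\delta$ of $Y_S$.

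Neither bound depends on $d$.

The plan is to advance $\Delta$ units of time per round of forward passes. We evaluate the network at random points very close to the current state. Lemmas 2 and 3 show that any posterior which explains most such evaluations predicts the next $\Delta$ units of time correctly. Lemma 4 shows that there are few enough candidate posteriors to test them all on one batch.

Put $K=4096\Delta$. By taking $C$ large, we may assume that $K$ exceeds any fixed constant and that $\Delta^{-C\Delta}\le K^{-8K}$. Fix $u\in[K^{-6},2K^{-6}]$. A **probe** is a random vector $h\sim\mathcal N(0,uI)$. For distributions $\mu,\nu$ on the unit ball, define the pseudometric
$$D(\mu,\nu)=\mathbb E\,|m_\mu(h,u)-m_\nu(h,u)|.$$
In the next two lemmas, functions are evaluated at $(h,u)$ unless stated otherwise, and $\|\cdot\|_q$ is the $L^q$ norm over the probe.

Minkowski's inequality gives $\|Z_\mu\|_4\le e^{3u/2}$. Jensen's inequality gives $Z_\mu\ge e^{\langle\bar a,h\rangle-u/2}$, where $\bar a$ is the mean of $\mu$. Therefore
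$$\mathbb EZ_\mu=1,\qquad\|Z_\mu\|_4\le2,\qquad\|1/Z_\mu\|_4\le2. \tag{2}$$

**Lemma 2.** Let $1\le k\le K$ be an integer. If $|m_\mu-m_\nu|\le K^{-3k}$ with probability at least $1/2$, then $D(\mu,\nu)\le K^{-k}$.

**Proof.** Write $e_a(h)=e^{\langle a,h\rangle-u|a|^2/2}$. Its Hermite component of degree $j$ has squared norm $(u|a|^2)^j/j!$. Clearing denominators, set
$$G=Z_\mu Z_\nu\,(m_\mu-m_\nu)=\iint(a-b)\,e^{u\langle a,b\rangle}\,e_{a+b}\;\mu(da)\,\nu(db).$$
Let $P$ be the orthogonal projection of $G$ onto vector-valued polynomials of degree at most $k$. Since $u|a+b|^2\le8K^{-6}$,
$$\|G-P\|_2\le2e^u\Big(\sum_{j>k}\frac{(8K^{-6})^j}{j!}\Big)^{1/2}\le 2e^5K^{-3(k+1)}\le K^{-3k}.$$
By Markov's inequality, each of $Z_\mu,Z_\nu$ exceeds $16$ with probability at most $1/16$, and $|G-P|$ exceeds $3K^{-3k}$ with probability at most $1/9$. So the hypothesis implies
$$\Pr\big[\,|P|\le259K^{-3k}\,\big]\ge\tfrac12-\tfrac18-\tfrac19\ge\tfrac14 .$$

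The Carbery–Wright inequality [9, Theorem 8] states that, for a universal $c_0\ge1$, every nonzero real polynomial $F$ of degree at most $j$ in a Gaussian vector satisfies
$$\Pr[\,|F|\le\alpha\,]\le c_0\,j\,(\alpha/\mathbb E|F|)^{1/j}\qquad(\alpha>0).$$
Applied to $F=|P|^2$ with $j=2k$, it gives $\|P\|_2\le259(8c_0k)^kK^{-3k}$. Hence $\|G\|_2\le260(8c_0)^kK^{-2k}$. By Hölder's inequality and (2), $D(\mu,\nu)\le4\|G\|_2$, which is at most $K^{-k}$ once $K\ge8320c_0$. ∎

**Lemma 3.** If $D(\mu,\nu)\le K^{-K/8}$, then for every $s\le\Delta$ the laws of $Y_s$ under $\mu$ and under $\nu$ are within total variation distance $e^{-\Delta}$.

**Proof.** Let $\eta=D(\mu,\nu)$ and $\varphi=\log Z_\mu-\log Z_\nu$. By symmetry, assume $c=\mathbb E\varphi\le0$. Since $|\nabla\varphi|=|m_\mu-m_\nu|\le2$, the Gaussian Poincaré inequality gives $\operatorname{Var}\varphi\le2u\eta\le\eta$. Also,
$$|Z_\mu-e^cZ_\nu|\le|\varphi-c|\,(Z_\mu+e^cZ_\nu),$$
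so $\|Z_\mu-e^cZ_\nu\|_1\le4\sqrt\eta$ by Cauchy–Schwarz and (2). Both densities have mean $1$, so $|1-e^c|\le4\sqrt\eta$, and thus $\|Z_\mu-Z_\nu\|_1\le8\sqrt\eta$. Using Cauchy–Schwarz again,
$$\|Z_\mu-Z_\nu\|_2^2\le\|Z_\mu-Z_\nu\|_1^{1/2}\,\|Z_\mu-Z_\nu\|_3^{3/2}\le23\,\eta^{1/4}.$$

We now move from time $u$ to time $s$. Let $\Phi(s)$ be the squared norm of $Z_\mu(\cdot,s)-Z_\nu(\cdot,s)$ in $L^2(\mathcal N(0,sI))$. With $\lambda=\mu-\nu$, Gaussian integration gives
$$\Phi(s)=\iint e^{s\langle a,b\rangle}\lambda(da)\lambda(db)=\sum_{j\ge0}\frac{s^j}{j!}\,\Big|\int a^{\otimes j}\lambda(da)\Big|^2 .$$
Each squared tensor norm lies in $[0,4]$. Split the sum at $J=8\Delta$, and use $\Delta/u\le K^7$ and $\Phi(u)\le23K^{-128\Delta}$. For $s\le\Delta$,
$$\Phi(s)\le(\Delta/u)^J\,\Phi(u)+4\sum_{j>J}(e/8)^j\le23K^{-72\Delta}+3e^{-8\Delta}\le4e^{-8\Delta}.$$
The total variation distance is at most $\frac12\sqrt{\Phi(s)}$. ∎

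**Lemma 4.** Let $x$ be uniform on a subcube of $\{0,1\}^N$. For each probe $h$, let $F(h,x)$ be computed by reading at most $Q$ bits of $x$. Let $A$ be a subset of the subcube, equipped with a pseudometric. Call $x,x'\in A$ *linked* if $\Pr_h[F(h,x)\ne F(h,x')]\le1/4$, and suppose linked points are at distance at most $\eta$.

For $0<\beta<1$, let $\ell$ be the least even integer with $\ell\ge8Q\beta^{-2}\log(2N)$. Then at most $e(2/\beta^2)^\ell$ balls of radius $\ell\eta$, centered in $A$, cover all of $A$ except a set of probability less than $\beta$.

**Proof.** It suffices to show that every $A'\subseteq A$ of probability at least $\beta$ meets some such ball in a set of probability at least $(\beta^2/2)^\ell/e$. We can then remove balls greedily.

Let $U$ be the Markov kernel that resamples each of the $N'$ free bits independently with probability $\theta=\beta^2/(8Q)$, and let $x'\sim U(x,\cdot)$. The kernel is symmetric and positive semidefinite, and it fixes constants. So $\Pr[x,x'\in A']\ge\beta^2$.

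For fixed $h$ and $x$, the value of $F$ can change only if a bit that was read is resampled. This has probability at most $Q\theta$. By Markov's inequality, the probability that $F(\cdot,x)$ and $F(\cdot,x')$ differ on more than a quarter of the probes is at most $4Q\theta=\beta^2/2$.

Let $V$ be the restriction of $U$ to linked pairs in $A'$. It is symmetric, and in $L^2$ of the uniform distribution we have shown $\langle1,V1\rangle\ge\beta^2/2$. Since $\ell$ is even, the spectral theorem and Jensen's inequality give
$$\langle1,V^\ell1\rangle\ge(\beta^2/2)^\ell .$$
So some row of $V^\ell$, indexed by $x\in A'$, has sum at least $(\beta^2/2)^\ell$. This row is supported on points of $A'$ within distance $\ell\eta$ of $x$. Each of its entries is at most
$$U^\ell(x,x')\le2^{-N'}(1+e^{-\theta\ell})^{N'}\le e\,2^{-N'}.$$
Its support therefore has probability at least $(\beta^2/2)^\ell/e$. ∎

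**Proof of Theorem 2.** Put $\beta=\delta/(4M)$. Divide $[0,S]$ into $M$ stages of length $s=S/M$, so that $1\le s\le\Delta$. The sampler starts at $y=0$.

*One stage.* Suppose the stage starts at state $y$ and time $t$. Let $\nu_x$ be the posterior of $\mu_x$ at $(y,t)$. The sampler draws $u$ uniformly from $[K^{-6},2K^{-6}]$. Write $F(h,x)=\hat m(y+h,t+u\mid x)$, and call $x$ **accurate** at $(y,u)$ if
$$\operatorname{err}(x,y,u):=\mathbb E_h\,|F(h,x)-m_{\nu_x}(h,u)|\le K^{-3K}/32 .$$
The sampler forms a list of at most $e^{H}$ candidate distributions on the unit ball, as described below. It then does the following.

1. Draw $\lceil32(H+\log(1/\beta))\rceil$ independent probes, and evaluate $F(h,x)$ on all of them in parallel.
2. Say that a candidate $\nu$ *matches* a probe if $|F(h,x)-m_\nu(h,u)|\le\tau$, where $\tau=K^{-K/2}$. Select the first candidate matching at least $3/4$ of the probes. If there is none, select the point mass at $0$.
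3. Draw $a$ from the selected distribution and $g\sim\mathcal N(0,I)$, and move to $y+sa+\sqrt s\,g$.

*The list.* Call $x$ **covered** if some candidate $\nu$ has $D(\nu,\nu_x)\le K^{-3K/4}$. In case (b), list the posteriors of all the targets. Then every prompt is covered.

In case (a), the sampler records every bit that its forward passes have read. Given this record and its own random choices so far, $x$ is uniform on a subcube. Let $A$ be the set of accurate prompts in that subcube, with pseudometric $D(\nu_x,\nu_{x'})$.

For $x\in A$, the network is within $K^{-3K}/2$ of $m_{\nu_x}$ on a probe with probability at least $15/16$. So if $x,x'\in A$ are linked, their true denoisers agree to within $K^{-3K}$ with probability at least $1-\frac14-\frac18>\frac12$. Lemma 2 with $k=K$ gives $D(\nu_x,\nu_{x'})\le K^{-K}$.

Apply Lemma 4 with $\eta=K^{-K}$, and list the posteriors of the centers. This requires no further queries, and it allows us to take
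$$H=1+\ell\log(2/\beta^2)=O\big(QM^2\delta^{-2}\log(2N)\log(2M/\delta)\big).$$
The assumption on $\Delta$ gives $\ell\le e^\Delta\le K^{K/4}$, so $\ell\eta\le K^{-3K/4}$. Hence the probability that $x$ is accurate but not covered is at most $\beta$.

*The selection.* Suppose $x$ is accurate and covered. The covering candidate differs from $F(\cdot,x)$ by at most $K^{-3K}+K^{-3K/4}\le\tau/8$ in mean. It therefore matches a probe with probability at least $7/8$.

By Hoeffding's inequality and a union bound over the list, the following holds except with probability $\beta$. The covering candidate passes the test, and no candidate with matching probability below $5/8$ passes it.

In that event, the selected $\nu$ matches a fresh probe with probability at least $5/8$. The true posterior $\nu_x$ matches with probability at least $7/8$. Thus
$$|m_\nu-m_{\nu_x}|\le2\tau\le K^{-3K/8}$$
with probability at least $1/2$. Apply Lemma 2 with $k=K/8$, and then Lemma 3. By the restart property, step 3 is within total variation distance $e^{-\Delta}$ of the true transition from $Y_t=y$ to $Y_{t+s}$.

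*Accuracy along the true process.* Given $Y_t=y$, the increment $Y_{t+u}-y$ has density $Z_{\nu_x}(\cdot,u)$ relative to the law of a probe. By Cauchy–Schwarz and (2),
$$\operatorname{err}(x,y,u)^2\le2\,\mathbb E\Big[\big|\hat m(Y_{t+u},t+u\mid x)-m_{\mu_x}(Y_{t+u},t+u)\big|^2\;\Big|\;Y_t=y\Big].$$
Since $t+u\le S$ and $u$ has density $K^6$, averaging gives $\mathbb E\operatorname{err}(x,Y_t,u)^2\le2K^6\mathcal L(x)$. By Markov's inequality, $x$ is inaccurate at $(Y_t,u)$ with probability at most
$$2048\,K^{6K+6}K^{-8K}\le e^{-\Delta}.$$
In case (a), this probability includes the choice of $x$.

*Summing the errors.* Run the sampler alongside the true process, with the same $x$. While their states agree, couple their next transitions optimally. A first disagreement at a given stage requires one of four events:

- The prompt is inaccurate at the true state. This has probability at most $e^{-\Delta}$.
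- At the sampler's state, it is accurate but not covered. This has probability at most $\beta$.
- It is accurate and covered, but the selection fails. This has probability at most $\beta$.
- The selection succeeds, but the coupling fails. This has probability at most $e^{-\Delta}$.

The total is at most $M(2\beta+2e^{-\Delta})\le\delta$. Each stage uses one parallel batch of $O(H+\log(1/\beta))$ forward passes, which gives the stated costs. ∎

**Corollary 1.** Consider $T$-step pointer chasing on a uniformly random prompt, with $T,Q,S\le\operatorname{poly}(n)$. Let the targets lie in the unit ball of any dimension, and let the network read $Q$ bits in $r<T$ rounds. If $\mathbb E_x\mathcal L(x)\le\Delta^{-C\Delta}$ for $\Delta=\lceil S\rceil+n$, then any fixed function of the model's output equals $v_T$ with probability $2^{-\Omega(n)}$.

**Proof.** Apply Theorem 2(a) with $\delta=2^{-cn}$ for a small constant $c>0$. Here $M=1$, so the sampler reads $2^{2cn}\operatorname{poly}(n)$ bits in $r$ rounds. Lemma 1 bounds its success probability. On average over $x$, the model's output is within distance $\delta+\Delta^{-C\Delta/2}$ of the sampler's. ∎

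**Comment.** The corollary covers exact scores computed at finite precision. Suppose that, for fixed targets and each $p$, there is an $r$-round network with $\operatorname{poly}(n,p)$ queries and loss at most $2^{-p}$. If $S$ is polynomial, then a polynomial $p$ meets the hypothesis. The model cannot follow even $r+1$ pointers, whatever scratch space or encoding it uses.

Part (b) gives a lower bound for networks that read everything. Give the odd-numbered tables to Alice and the even-numbered tables to Bob. Say that a network has **$r$ exchanges and bandwidth $B$** if, for each $(y,t)$, both players can learn its output using $r$ rounds of simultaneous messages and $B$ bits in total.

An example is a network in which the noisy sample attends to separately embedded prompt tokens through $r$ softmax layers with fixed-point accumulators. Each player sends their share of the softmax numerators and denominators, so $B$ is twice the total size of the accumulators.

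**Corollary 2.** Fix $r$, and let $T=2r+2$. Suppose the targets lie in the unit ball and depend on the prompt only through the path $v_1,\dots,v_T$. Let $\Delta\ge\max(S,C\log(20S))$ be an integer. Suppose that on every prompt, $\mathcal L(x)\le\Delta^{-C\Delta}$ and a fixed function of $Y_S$ equals $v_T$ with probability at least $0.9$. If the network has $r$ exchanges, then its bandwidth is $\Omega(2^n/n)$.

**Proof.** Apply Theorem 2(b) with $H=Tn\log2$, $\delta=0.1$ and $M=1$. It gives a public-coin protocol for $v_T$ with $2r=T-2$ messages, $O(nB)$ bits and error at most $0.2$. Nisan and Wigderson [15] proved that, for fixed $T$, any such protocol with error at most $1/3$ needs $\Omega(2^n)$ bits. Their bound holds already when each player's tables are all equal. ∎

**Comment.** The assumption on the targets allows any randomized encoding of the chain of thought. The conclusion is that the bandwidth must be within polylogarithmic factors of the length of the whole prompt.

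## 4. Serial computation construction

We now show that the accuracy required above is nearly necessary. Each pointer is written in a random code. The code hides the pointer until a chosen noise level and makes it readable soon afterwards.

**Theorem 3.** For all integers $n,T,p\ge1$, there are a dimension
$$d=O\big(T^3(n+p+\log T)\big),$$
targets $\mu_x$ on $\{\pm d^{-1/2}\}^d$, and a network reading $n$ bits in one round, with the following properties. For $S=d$ and a uniformly random pointer chasing prompt, $\mathbb E_x\mathcal L(x)\le e^{-p}$, and a fixed function of $Y_S$ equals $v_T$ with probability at least $1-e^{-p}$.

**Proof.** Rescale so that the data lie in $\{\pm1\}^d$ and time runs over $[0,1]$. Split the coordinates into $T$ blocks of length $k$, so $d=Tk$.

*Information in one block.* Let $P_t$ be the law of $Y_t$ for a uniform word in $\{\pm1\}^k$. Its denoiser is the coordinatewise $\tanh$. Given the word $c$, the density of $Y_t$ relative to $P_t$ is $e^{\iota(c,y)}$, where
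$$\iota(c,y)=\sum_{l=1}^k\psi(c_ly_l),\qquad\psi(z)=z-\log\cosh z .$$
For each fixed $y$, the average of $e^{\iota(c,y)}$ over uniform $c$ is $1$.

Let $I(t)=\mathbb E\psi(t+\sqrt t\,g)$ with $g\sim\mathcal N(0,1)$. Itô's formula gives, for $t\le1$,
$$I'(t)=\tfrac12\mathbb E\big(1-\tanh(t+\sqrt t\,g)\big)^2\ge\tfrac12\Pr[g\le-1]>\tfrac1{13}.$$
Since $\psi$ is 2-Lipschitz, Gaussian concentration gives, for the true word $c$ and every real $\lambda$,
$$\mathbb E\,e^{\lambda(\iota(c,Y_t)-kI(t))}\le e^{2\lambda^2k}. \tag{3}$$
Put $\gamma=1/(52T)$ and $\varepsilon=e^{-\gamma^2k/8}$, and assume $\gamma k\ge n+1$. Choose $0=t_0<\dots<t_T\le1$ with $I(t_j)=4j\gamma$.

*The targets.* For each block $j$ and each label $v\in\{0,1\}^n$, draw $\Gamma_j=\lceil e^{(4j-3)\gamma k}\rceil$ independent uniform words. Under $\mu_x$ the blocks are independent, and block $j$ is a uniformly chosen word with label $v_j$. The estimates below are averaged over the draw of the words.

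*Block $j$ is readable from time $t_j$.* To decode it, output the label of the first word $c$ with $\iota(c,Y_t)\ge(4j-1)\gamma k$, or $0^n$ if there is none. For $t\ge t_j$, the true word misses this threshold with probability at most $\varepsilon$, by (3). By Markov's inequality, some other word reaches it with probability at most
$$2^n\,\Gamma_j\,e^{-(4j-1)\gamma k}\le2^{n+1}e^{-2\gamma k}\le\varepsilon .$$

*Block $j$ is hidden until time $t_{j-1}$.* Let $P'$ be the law of this block at time $t_{j-1}$. Its density relative to $P_{t_{j-1}}$ is the average of $e^{\iota(c,\cdot)}$ over the $\Gamma_j$ words with label $v_j$. We use the soft-covering argument [16, 17]. Condition on the true word $c$ and on the observation, and apply Jensen's inequality to the other words. Then use $\log(1+z)\le z^\lambda/\lambda$ and (3), with $\lambda=\gamma/4$. This gives
$$\mathbb E\,\mathrm{KL}(P'\,\|\,P_{t_{j-1}})\le\mathbb E\log\Big(1+\frac{e^{\iota(c,Y_{t_{j-1}})}}{\Gamma_j}\Big)\le\frac1\lambda e^{2\lambda^2k-\lambda\gamma k}=\frac{4\varepsilon}\gamma .$$
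The likelihood ratio of the two processes depends only on the endpoint of the path. So, by Girsanov's theorem, using $\tanh$ as the denoiser of this block on $[0,t_{j-1}]$ incurs loss equal to twice this divergence.

*The network.* At a time $t\in[t_{j-1},t_j)$, the network decodes blocks $1,\dots,j-1$ from $y$, obtaining labels $\hat v_1,\dots,\hat v_{j-1}$. With $\hat v_0=0^n$, it makes the single lookup $\hat v_j=f_j(\hat v_{j-1})$. On blocks $1,\dots,j$ it outputs the exact denoisers for these labels, and on later blocks it outputs $\tanh$. For $t\ge t_T$ it decodes all the blocks and outputs the corresponding denoisers.

At any time, some decoding fails with probability at most $2T\varepsilon$, and the squared error is always at most $4d$. The expected loss is therefore at most $8dT\varepsilon+8T\varepsilon/\gamma$. Decoding the last block at time $1$ fails with probability at most $2\varepsilon$.

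If $k$ is a sufficiently large constant multiple of $T^2(n+p+\log T)$, these bounds sum to at most $e^{-p}$. Fix a draw of the words that does at least as well as the average. ∎

**Comment.** Fix $T$ and take $p=n$, so that $S=\Theta(n)$. Theorem 3 gives a one-round network that solves the problem with loss $e^{-\Omega(S)}$. By Corollary 1, no choice of targets in the unit ball allows this with loss $e^{-C'S\log S}$ for a large constant $C'$, even with $T-1$ rounds and polynomially many queries.

The order of quantifiers matters. Theorem 3 reaches any prescribed accuracy, but only by choosing the data after the accuracy. For fixed data, the small remaining loss is what allows the network to postpone its lookups, and no shallow network can remove it.

## 5. Future work

### 5.1 Theoretical extensions

At loss $e^{-p}$, and in the range where both theorems apply, the largest possible gain in rounds lies between $\Omega((S/p)^{1/3})$ and $O(1+S\log p/p)$. We have not determined the exponent, nor whether the logarithm is needed.

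We also do not settle the circuit version of the question: whether exact $\mathsf{TC}^0$ scores, in polynomial dimension and at polynomial $S$, can produce samples from which a shallow decoder solves a $\mathsf P$-complete problem. Corollary 1 shows that such a construction could not treat the steps of the computation as black boxes.

### 5.2 Architecture

Theorem 2(a) restricts how much the network reads, and Theorem 2(b) restricts the number of targets. It would be valuable to prove Corollary 2 without its assumption on the targets, and to allow self-attention among the prompt tokens.

The rigidity we use comes from Gaussian smoothing. Autoregressive conditioning does not have it, since exact next-token distributions can chase pointers. For models that denoise one block at a time, this suggests studying how serial depth depends on the number of blocks, rather than on the number of denoising steps.

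## 6. Conclusion

In the query model, perfect diffusion is no deeper than one forward pass of its network, in any dimension and under any encoding of the answer. For data in the unit ball and uniformly random prompts, this remains true at loss $e^{-O(S\log S)}$, provided $S$ is at least logarithmic in the other parameters. It can fail at loss $e^{-\Omega(S)}$. This establishes a query version of the limitation conjectured in [1], and it identifies the accuracy required up to a logarithmic factor in the exponent.

## References

1. Y. Liu. Perfect diffusion is $\mathsf{TC}^0$ – Bad diffusion is Turing-complete. arXiv:2507.12469, 2025.
2. Y. Liu, K. Preechakul, K. Kuwaranancharoen, Y. Bai. The serial scaling hypothesis. arXiv:2507.12549, 2025.
3. J. Diaz Chao, K. Preechakul, Y. Liu, Y. Bai. The seriality gap in video diffusion models. arXiv:2607.13031, 2026.
4. Z. Li, H. Liu, D. Zhou, T. Ma. Chain of thought empowers transformers to solve inherently serial problems. ICLR, 2024.
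5. N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li, T.-D. Vuong. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.
6. Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
7. Y. Kou, Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.
8. E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.
9. A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.
10. Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 2020.
11. G. R. Blakley, P. Roy. A Hölder type inequality for symmetric matrices with nonnegative entries. *Proc. Amer. Math. Soc.* 16, 1965.
12. H.-U. Simon. A tight $\Omega(\log\log n)$-bound on the time for parallel RAM's to compute nondegenerated Boolean functions. FCT, 1983.
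13. A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.
14. M. Mahmoody, T. Moran, S. Vadhan. Time-lock puzzles in the random oracle model. CRYPTO, 2011.
15. N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.* 22, 1993.
16. A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21, 1975.
17. M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inform. Theory* 52, 2006.
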